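# A sharp computational threshold for sign-constrained feature selection and grouping

Claude

*Autonomous unpublished manuscript*

**Abstract** The non-negative feature selection and grouping (nnFSG) criterion of Qin et al. (2021) puts truncated $l_1$ penalties on regression coefficients and on their differences. We determine when it can be minimized globally under an orthogonal design. The answer is governed by $\kappa=(\lambda_1+p\lambda_2)/\{\tau^2\lambda_{\min}(n^{-1}X^\top X)\}$. If $\kappa<1$, a submodular relaxation is exact on every graph and gives a global minimizer in polynomial time, although there may be exponentially many local minimizers. At every fixed $\kappa>1$ the problem is NP-hard, even for a one-way layout with all pairs penalized. This hardness requires unequal column norms: with equal norms, the all-pairs problem is polynomial whenever $\kappa$ is bounded.

**Keywords** Computational complexity · Feature grouping · Non-negative · Submodular relaxation · Truncated $l_1$ penalty

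## 1 Introduction

In many regression problems the coefficients are expected to be non-negative, mostly zero, and equal within unknown groups. For the linear model

$$y=X\beta+\epsilon,\qquad y\in\mathbb R^n,\quad \beta\in\mathbb R^p, \tag{1}$$

Qin et al. (2021) proposed the nnFSG criterion

$$S(\beta)=\frac{\|y-X\beta\|^2}{2n}+\lambda_1\sum_{j=1}^p\phi\Big(\frac{\beta_j}{\tau}\Big)+\lambda_2\sum_{(i,j)\in\varepsilon}\phi\Big(\frac{\beta_i-\beta_j}{\tau}\Big)+\lambda_3\sum_{j=1}^p(\min\{\beta_j,0\})^2, \tag{2}$$

where $\phi(t)=\min\{|t|,1\}$ and $\varepsilon$ is the edge set of a simple undirected graph. It builds on Shen and Huang (2010), Shen et al. (2012) and Zhu et al. (2013). The accompanying difference of convex algorithm may stop at a local minimizer. This can happen even when $X=I$, as in the mass spectrometry application of Qin et al., because the grouping penalty couples the coordinates. We therefore ask for which tuning parameters (2) can be minimized exactly when the design is orthogonal.

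Known hardness results do not answer this question. Chen et al. (2017) treated separable concave penalties, for which orthogonal designs are easy. Boykov et al. (2001) proved hardness for truncated pairwise energies with arbitrary data terms, whereas the data terms here are strongly convex.

On the algorithmic side, Hochbaum (2001) solved the convex, untruncated problem on any graph. For truncated penalties, Kumar et al. (2011) gave approximation algorithms, and Kolmogorov et al. (2016) gave an exact method on trees with an exponential worst-case bound. Liu et al. (2016) used mixed integer programming for folded concave penalties. Stokell et al. (2021), Behdin et al. (2026) and Yu and Jin (2026) obtained exact dynamic programs for other fusion criteria, based on consecutive order statistics or on the number of distinct values.

This paper has three results. First, we give an exact polynomial-time algorithm, valid for every graph and response, when a single ratio $\kappa$ of the tuning parameters is below one. Second, we prove NP-hardness at every fixed $\kappa>1$, so the constant is optimal unless P = NP. Third, we show that this threshold disappears on the complete graph when the column norms are equal. We know of no earlier exact polynomial-time guarantee for (2) on general graphs.

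Section 2 defines $\kappa$. Section 3 contains the algorithm and the theorems, Sect. 4 gives two examples, and Sect. 5 concludes. All proofs are in the Appendix.

We write $t_+=\max\{t,0\}$ and $\psi(t)=(|t|-1)_+$, so that $\phi(t)=|t|-\psi(t)$. Indicator functions are denoted by $I_{\{\cdot\}}$. Inputs are rational, and running time is measured in terms of their binary length.

## 2 Regularized problem under an orthogonal design

Let $\tau>0$, $\lambda_1\ge0$, $\lambda_2>0$ and $\lambda_3\in[0,\infty]$. The value $\lambda_3=\infty$ stands for the constraint $\beta\ge0$, and $\lambda_3=0$ gives the criterion without sign information. We use the following assumptions.

(A1) $n^{-1}X^\top X=\operatorname{diag}(w_1,\dots,w_p)$, with $w_*=\min_jw_j>0$.

(A2) $w_1=\dots=w_p$, and $\varepsilon$ is the complete graph.

Every one-way layout satisfies (A1), with $nw_j$ observations at level $j$. Assumption (A2) is used only in Theorem 3. Define

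$$\kappa_1=\frac{\lambda_1}{\tau^2w_*},\qquad \kappa_2=\frac{p\lambda_2}{\tau^2w_*},\qquad \kappa=\kappa_1+\kappa_2 .$$

Let $\bar\beta$ minimize (2) with the two truncated penalties removed. Together these penalties are $\kappa\tau w_*$-Lipschitz in each coordinate, while the rest of (2) is $w_j$-strongly convex in $\beta_j$. Hence every minimizer $\hat\beta$ satisfies

$$|\hat\beta_j-\bar\beta_j|\le\kappa\tau w_*/w_j. \tag{3}$$

Thus $\kappa<1$ ensures that no coefficient is moved by as much as $\tau$.

The condition $\kappa<1$ is related to two familiar ones. Under our (A1) and on the complete graph, it follows from assumption (A4) of Qin et al. (2021) whenever their sparsity bound $s^*$ satisfies $2s^*(s^*-1)\ge p$. It would also make (2) convex if $\phi$ were replaced by the minimax concave penalty (Zhang 2010) with the same initial slope and saturation point. For (2) itself, no choice of tuning parameters removes the concave kinks.

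## 3 Doubled optimization method

### 3.1 Formulation

Let $S_0$ be (2) without the grouping penalty. Take two copies $a,b\in\mathbb R^p$ of the coefficient vector. Evaluate the convex part of $\phi$ within each copy and its concave part across the copies:

$$\Phi_{ij}(a,b)=|a_i-a_j|+|b_i-b_j|-\psi(a_i-b_j)-\psi(b_i-a_j),$$

$$\tilde S(a,b)=S_0(a)+S_0(b)+\lambda_2\sum_{(i,j)\in\varepsilon}\Phi_{ij}(a/\tau,b/\tau). \tag{4}$$

Since $\tilde S(\beta,\beta)=2S(\beta)$, we have $\min\tilde S\le2\min S$.

This doubling is the device of roof duality (Hammer et al. 1984; Kolmogorov 2012), which Windheuser et al. (2012) studied for ordered labels. Reversing the order of some variables to obtain submodularity is also standard (Schlesinger 2007), and the following lemma is routine.

**Lemma 1** *Under (A1), a minimizer of $\tilde S$ can be computed exactly in polynomial time. The same holds if each variable is restricted to a closed interval.*

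In general, roof duality gives only a lower bound and partial information about a minimizer. Our main result is that it is exact for (2) when $\kappa<1$.

### 3.2 Algorithm

**Algorithm 1** Exact minimization by doubling

1. Compute a minimizer $(a,b)$ of (4).
2. For $i=1,\dots,p$, set $\beta^{(i)}_j=a_j$ if $\lfloor(a_j-a_i)/\tau\rfloor$ is even, and $\beta^{(i)}_j=b_j$ otherwise.
3. Return a vector $\beta^{(i)}$ with the smallest value of $S$.

**Theorem 1** *Under (A1), if $\kappa<1$, then for every $y$, $\varepsilon$ and $\lambda_3$,*

$$\min\tilde S=2\min S, \tag{5}$$

*and Algorithm 1 returns a global minimizer of $S$ in polynomial time. Identity (5) also holds when $\kappa=1$.*

The proof constructs a data-dependent partition of the real line into cells of length $\tau$ such that $a_j$ and $b_j$ share a cell for every $j$. Exchanging the two copies in alternate cells then splits $\tilde S$ into two copies of $S$.

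### 3.3 Beyond the threshold

**Theorem 2** *Fix rational numbers $\kappa_1\ge0$ and $\kappa_2>0$ with $\kappa_1+\kappa_2>1$, and fix any $\lambda_3$. Computing $\min S$ is NP-hard on instances with these values in which $X$ is the $0$–$1$ design of a one-way layout and $\varepsilon$ is the complete graph.*

Theorems 1 and 2 classify every fixed pair $(\kappa_1,\kappa_2)$. Under (A1), computing $\min S$ is polynomial if $\kappa\le1$ and NP-hard if $\kappa>1$.

The layouts in Theorem 2 are unbalanced. Unless P = NP, this cannot be avoided.

**Theorem 3** *Fix $\bar\kappa<\infty$. Under (A1) and (A2), a global minimizer of $S$ can be computed in polynomial time whenever $\kappa\le\bar\kappa$.*

Theorem 3 covers the all-pairs criterion with $X=I$. The degree of its polynomial grows linearly with $\bar\kappa$.

## 4 Examples

Take the complete graph, $\tau=w_j=1$, $\lambda_1=0$ and $\lambda_2=\lambda$. Let $z$ be the least squares estimate, and omit the constant residual term from $S$.

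**Many local minimizers below the threshold.** Let $p$ be even and $p\lambda<1$. Put $z_{2l-1}=5l$ and $z_{2l}=5l+1+\lambda/2$. Each pair can stay at its data, at cost $\lambda$. It can also move inward by $\lambda$ at both ends, at cost $\lambda-\lambda^2/2$. Penalties between different pairs are constant near these points. This gives $2^{p/2}$ strict local minimizers, only one of which is global. The difference of convex iteration started at $z$ remains at the worst of them.

**Failure of the relaxation above the threshold.** Let $z_j=2$ for all $j$, so that $\min S=0$. At $a_j=1$ and $b_j=3$ we have $\tilde S(a,b)=p\{1-(p-1)\lambda\}$. Hence (5) fails once $\kappa>p/(p-1)$, without any complexity assumption.

## 5 Conclusions

Under orthogonal designs, global minimization of the nnFSG criterion changes from polynomial to NP-hard at $\lambda_1+p\lambda_2=\tau^2\lambda_{\min}(n^{-1}X^\top X)$. The sign penalty does not affect this threshold. For a correlated design, Theorems 1 and 3 give exact proximal steps within their parameter ranges, but no global guarantee. Theorem 3 gives no polynomial bound when $\kappa$ grows with $p$. The algorithms use general-purpose subroutines, and we have not studied their practical speed.

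## Appendix

Put $x=\beta/\tau$ and give each index $j\ge1$ the mass $m_j=\kappa_2/p$. If $\lambda_1>0$, add an index $0$ with $m_0=\kappa_1$ and $x_0=0$. Let $V$ be the index set. Write $m(T)=\sum_{j\in T}m_j$ and $\|x\|_m^2=\sum_jm_jx_j^2$. After multiplication by $\lambda_2/(\tau^2w_*)^2$ and removal of constants, $S$ and $\tilde S$ become

$$F(x)=\sum_jf_j(x_j)+\sum_{i<j}\omega_{ij}\phi(x_i-x_j),$$

$$\tilde F(a,b)=\sum_j\{f_j(a_j)+f_j(b_j)\}+\sum_{i<j}\omega_{ij}\Phi_{ij}(a,b).$$

Here $m(V)=\kappa$ and $0\le\omega_{ij}=\omega_{ji}\le m_im_j$. Each $f_j(t)-m_jt^2/2$ is closed and convex, possibly taking the value $+\infty$. In particular, $f_0$ is zero at $0$ and infinite elsewhere.

**Proof of Lemma 1** Use the variables $(a,-b)$, and replace each concave term by means of

$$-\psi(t)=\min_{s,s'\in\{0,1\}}\{s(1-t)+(1-s')(1+t)\},\qquad t=a_i+(-b_j).$$

The resulting function is a sum of univariate terms, absolute differences, and products of two variables with non-positive coefficients. It is therefore jointly submodular. Minimizing over the continuous variables leaves a submodular function of the binary ones (Topkis 1978).

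Each value of this function is a convex quadratic program, which is exactly solvable in polynomial time (Kozlov et al. 1980). A rational submodular set function with a polynomial-time evaluation oracle can be minimized in polynomial time (Grötschel et al. 1981). Interval restrictions preserve all these properties. □

For $u\in\mathbb R$ and $k\in\mathbb Z^V$, let $\mathcal A=\{(i,j):k_i=k_j+1\}$. For $s\in[0,1]^{\mathcal A}$ and $\xi\in\mathbb R^V$, define

$$G_s(\xi)=\sum_jf_j(u+k_j+\xi_j)+\sum_{\substack{i<j\\k_i=k_j}}\omega_{ij}|\xi_i-\xi_j|+\sum_{(i,j)\in\mathcal A}\omega_{ij}\{1+s_{ij}(\xi_i-\xi_j)\}+\sum_{\substack{i<j\\|k_i-k_j|\ge2}}\omega_{ij}.$$

Let $\xi^s$ be its unique minimizer, and put $G=\min_sG_s$. Then

$$G_s(\xi)\ge G_s(\xi^s)+\tfrac12\|\xi-\xi^s\|_m^2\ \text{ on }\mathbb R^V,\qquad G(\xi)=F(u+k+\xi)\ \text{ on }[0,1]^V. \tag{6}$$

The parity of $k_j$ divides $V$ into two classes. Call $\xi$ *admissible* if every non-empty subset $T$ of a parity class satisfies

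$$\sum_{j\in T}m_j\xi_j>\tfrac12m(T)^2,\qquad \sum_{j\in T}m_j(1-\xi_j)>\tfrac12m(T)^2. \tag{7}$$

Inequalities of this form are familiar from single-machine scheduling (Queyranne 1993). Taking singletons shows that admissible vectors lie in $(0,1)^V$.

**Lemma 2** *If $\kappa<1$, there exist $u$ and $k$ such that $\xi^s$ is admissible for every $s\in[0,1]^{\mathcal A}$.*

**Proof** *Step 1: a fixed point.* Let $\chi$ be the piecewise linear interpolant of $t^2/2$ at the integers. For $x\in\mathbb R^V$, let $c(x)$ minimize the strongly convex function

$$\frac{1-\kappa}{2}\|c\|_m^2+\sum_{i<j}m_im_j\chi(c_i-c_j)-\sum_jm_jx_jc_j .$$

Let $\Sigma(x)$ be the set of antisymmetric arrays $\sigma$ such that, at $c=c(x)$,

$$\sigma_{ji}\in\partial\chi(c_j-c_i),\qquad x_j=(1-\kappa)c_j+\sum_im_i\sigma_{ji}. \tag{8}$$

This set is convex, and it is non-empty by optimality of $c(x)$. Since $c(\cdot)$ is continuous, $\Sigma$ has closed graph and is bounded on bounded sets.

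Put $g(t)=\operatorname{sign}(t)\min\{(|t|-1/2)_+,1\}$, and let $x(\sigma)$ minimize

$$\sum_jf_j(x_j)+\sum_{i<j}\omega_{ij}\{|x_i-x_j|-g(\sigma_{ij})(x_i-x_j)\}. \tag{9}$$

By strong convexity and $|g|\le1$, the map $x(\cdot)$ is continuous and bounded. Kakutani's fixed point theorem, applied on a large cube, gives $\sigma\in\Sigma(x(\sigma))$. Fix this $\sigma$ and the corresponding $x$ and $c$.

*Step 2: the cells.* Choose $v$ so that $c_j=v+k_j+\gamma_j$ with $k_j\in\mathbb Z$ and $0<\gamma_j<1$ for all $j$. Then

$$\sigma_{ji}=k_j-k_i+\pi_{ji}-\tfrac12,$$

where $\pi_{ji}\in[0,1]$ and $\pi_{ij}+\pi_{ji}=1$, including when $i=j$. Set $u=(1-\kappa)v-\sum_im_ik_i-\kappa/2$. By (8), $x=u+k+\xi^*$ with $\xi_j^*=(1-\kappa)\gamma_j+\sum_im_i\pi_{ji}$. Hence

$$\xi_j^*>\sum_im_i\pi_{ji},\qquad 1-\xi_j^*>\sum_im_i\pi_{ij}. \tag{10}$$

In particular, $\xi^*\in(0,1)^V$, so $x_i>x_j$ whenever $k_i>k_j$.

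The value $g(\sigma_{ij})$ is $0$, $\pi_{ij}$ or $1$ according as $k_i-k_j$ is $0$, $1$ or at least $2$. Thus, near $x$, the function (9) agrees up to a constant with $G_{s^*}$, where $s^*_{ij}=\pi_{ji}$. By convexity, $\xi^*$ minimizes $G_{s^*}$.

*Step 3: arbitrary $s$.* Write $\xi=\xi^s$. Suppose that the second inequality in (7) fails for a non-empty subset $T_1$ of a parity class $W$. Put $M=m(T_1)$ and $T=\{j\in W:1-\xi_j\le M\}$. Then

$$\sum_{j\in T}m_j(1-\xi_j-M)\le\sum_{j\in T_1}m_j(1-\xi_j-M)\le-M^2/2 .$$

So $T$ is non-empty, and

$$\sum_{j\in T}m_j(1-\xi_j)\le Mm(T)-M^2/2\le m(T)^2/2. \tag{11}$$

The optimality conditions for $G_s$ are

$$d_j+\sum_{i\ne j:\,k_i=k_j}\omega_{ij}e_{ji}+\sum_{i:(j,i)\in\mathcal A}\omega_{ij}s_{ji}-\sum_{i:(i,j)\in\mathcal A}\omega_{ij}s_{ij}=0 .$$

Here $d_j\in\partial f_j(u+k_j+\xi_j)$, and $e_{ji}=-e_{ij}$ is a subgradient of $|\cdot|$ at $\xi_j-\xi_i$. Subtract the corresponding conditions for $s^*$, and sum over $T^+=\{j\in T:\xi_j>\xi_j^*\}$. The terms are bounded as follows.

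- Strong convexity gives $d_j-d_j^*\ge m_j(\xi_j-\xi_j^*)$ on $T^+$.
- The $e$ terms within $T^+$ cancel. For $j\in T^+$ and $i\notin T^+$ with $k_i=k_j$, we have $e_{ji}\ge e_{ji}^*$. Indeed, $\xi_j>\xi_i$ if $i\notin T$, and $\xi_j-\xi_i>\xi_j^*-\xi_i^*$ if $i\in T\setminus T^+$.
- The $s$ terms involve only $i\notin W$. They satisfy $s^*_{ji}-s_{ji}\le\pi_{ij}$ for $(j,i)\in\mathcal A$, and $s_{ij}-s_{ij}^*\le\pi_{ij}$ for $(i,j)\in\mathcal A$.

Consequently,

$$\sum_{j\in T}m_j(\xi_j-\xi_j^*)\le\sum_{j\in T^+}m_j(\xi_j-\xi_j^*)\le\sum_{j\in T}\sum_{i\notin T}m_im_j\pi_{ij}.$$

Together with (10), this gives

$$\sum_{j\in T}m_j(1-\xi_j)>\sum_{i,j\in T}m_im_j\pi_{ij}=m(T)^2/2,$$

contradicting (11). The first inequality in (7) follows in the same way, using $T=\{j\in W:\xi_j\le M\}$, its subset where $\xi_j<\xi_j^*$, and $\pi_{ji}$ in place of $\pi_{ij}$. □

For $d\in\mathbb Z$, define

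$$\rho_d(t)=\sum_{l\ge1,\ l+d\text{ odd}}(|t|-l)_+ .$$

**Lemma 3** *Let $\kappa<1$, and let $\xi$ and $\zeta$ be admissible. For all $A,B\in\mathbb R^V$,*

$$\sum_{i,j\in V}m_im_j\rho_{k_i-k_j}(A_i-B_j)\le\tfrac12\|A-\xi\|_m^2+\tfrac12\|B-\zeta\|_m^2,$$

*with equality only if $(A,B)=(\xi,\zeta)$.*

**Proof** For $l\ge1$, let $K_l=\{(i,j):l+k_i-k_j\text{ is odd},\ A_i-B_j>l\}$. Put

$$\alpha_{il}=m\{j:(i,j)\in K_l\},\qquad \gamma_{jl}=m\{i:(i,j)\in K_l\},\qquad \mu_l=\sum_{(i,j)\in K_l}m_im_j,$$

and let $\alpha_i=\sum_l\alpha_{il}$ and $\gamma_j=\sum_l\gamma_{jl}$. The terms of the left side with $A_i>B_j$ sum to

$$\Gamma=\sum_im_i\alpha_i(A_i-\xi_i)+\sum_jm_j\gamma_j(\zeta_j-B_j)-\Delta,$$

where

$$\Delta=\sum_l\sum_{(i,j)\in K_l}m_im_j\{(1-\xi_i)+\zeta_j+(l-1)\}.$$

Each row and each column of $K_l$ lies in one parity class. Applying (7) to these sets gives

$$\Delta\ge\tfrac12\sum_{j,l}m_j\gamma_{jl}^2+\tfrac12\sum_{i,l}m_i\alpha_{il}^2+\sum_l(l-1)\mu_l,$$

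strictly if some $K_l$ is non-empty.

If $(i,j)\in K_l$ and $1\le h<l$, then $\alpha_{ih}$ and $\gamma_{j,l-h}$ are masses of subsets of opposite parity classes. Their sum is therefore at most $\kappa<1$. Hence

$$(l-1)\mu_l\ge\sum_im_i\alpha_{il}\sum_{h<l}\alpha_{ih}+\sum_jm_j\gamma_{jl}\sum_{h<l}\gamma_{jh}.$$

It follows that $\Delta\ge\frac12\|\alpha\|_m^2+\frac12\|\gamma\|_m^2$, and so

$$\Gamma\le\tfrac12\sum_im_i(A_i-\xi_i)_+^2+\tfrac12\sum_jm_j(\zeta_j-B_j)_+^2 .$$

Adding the same bound with $(A,\xi)$ and $(B,\zeta)$ exchanged proves the inequality. It is strict whenever its left side is positive, which proves the equality statement. □

**Proof of Theorem 1** For any $u$ and $k$, write $a=u+k+A$ and $b=u+k+B$. Let $(\eta_j,\eta_j')$ equal $(A_j,B_j)$ when $k_j$ is even, and $(B_j,A_j)$ when $k_j$ is odd. For all real $t$,

$$\psi(t)\le\rho_0(t),\qquad \psi(1+t)\le t_++\rho_1(t),\qquad \psi(d+t)\le d+t-1+\rho_d(t)\quad(d\ge2).$$

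Orient each pair so that $d=k_i-k_j\ge0$, and apply these bounds in $\Phi_{ij}$. When $d\ge1$, also use $|a_i-a_j|+|b_i-b_j|\ge(a_i-b_j)+(b_i-a_j)$. This gives

$$\tilde F(a,b)\ge G(\eta)+G(\eta')-\sum_{i,j}m_im_j\rho_{k_i-k_j}(A_i-B_j). \tag{12}$$

If $A,B\in[0,1]^V$, every bound is an equality and the last sum vanishes. In that case, for any $\kappa$,

$$\tilde F(a,b)=F(u+k+\eta)+F(u+k+\eta'). \tag{13}$$

Now let $\kappa<1$, and take $u$ and $k$ from Lemma 2. Choose $s,s'$ with $G(\eta)=G_s(\eta)$ and $G(\eta')=G_{s'}(\eta')$. Since $\xi^s\in(0,1)^V$, (6) gives $G_s(\xi^s)\ge G(\xi^s)\ge\min F$, and likewise for $s'$.

Obtain $(\xi,\zeta)$ from $(\xi^s,\xi^{s'})$ by exchanging the coordinates with odd $k_j$. Both vectors are admissible, because (7) concerns each parity class separately. By (6), (12) and Lemma 3,

$$\tilde F(a,b)-2\min F\ge\tfrac12\|A-\xi\|_m^2+\tfrac12\|B-\zeta\|_m^2-\sum_{i,j}m_im_j\rho_{k_i-k_j}(A_i-B_j)\ge0 .$$

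This proves (5).

At a minimizer of $\tilde F$, equality in Lemma 3 forces $A,B\in(0,1)^V$. By (13), both $u+k+\eta$ and $u+k+\eta'$ then minimize $F$. If $i$ minimizes $A_i$ over $1,\dots,p$, then $\lfloor a_j-a_i\rfloor=k_j-k_i$ for all $j\ge1$. So $\beta^{(i)}/\tau$ is one of these two minimizers. Lemma 1 gives the running time.

Finally, multiply $(\lambda_1,\lambda_2)$ by a real number $t$. Both sides of (5) are finite concave functions of $t$, hence continuous. This extends (5) to $\kappa=1$. □

**Proof of Theorem 2** We reduce from unweighted maximum cut, which is NP-hard (Garey et al. 1976). Take a graph with edges $e=1,\dots,N$ and at most $2N$ vertices, numbered from $1$. Let $\mathrm{mc}$ be the size of its maximum cut. We construct

$$H(x)=\sum_{j=1}^p\frac{w_j}{2}(x_j-z_j)^2+\kappa_1\sum_j\phi(x_j)+\lambda\sum_{i<j}\phi(x_i-x_j), \tag{14}$$

with $\lambda=\kappa_2/p$, $\min_jw_j=1$ and $z_j\ge0$. Any sign penalty may be added to (14). The bound $|x_j-z_j|\le\kappa/w_j$ from (3) still holds at minimizers, and the penalty vanishes at all comparison points used below.

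Choose a large integer $C_0$ and then a large integer $C_1$, both depending only on $(\kappa_1,\kappa_2)$. Put $L=C_1N^5$ and $\delta=1/L$.

*Step 1: a system of intervals.* Each interval $I$ has a center $c_I$, a half-length $r_I$ and a multiplicity $n_I$.

- An edge $e$ has the *edge interval* $E_e=[1/2-8e\delta,\,3/2+8e\delta]$, of multiplicity $1$.
- A vertex $v$ has a *vertex interval* with center $4v+3/2$, length $40N\delta$ and multiplicity $L$.
- An edge $e=\{v,v'\}$ has six *columns*, with parameters $(t,\ell)$. The vertex $v$ owns $(8e-2,1)$, $(-8e-2,2)$ and $(8N+8e-2,3)$. The vertex $v'$ owns $(8e+2,1)$, $(-8e+2,2)$ and $(8N+8e+2,3)$.
- A column with owner $v$ consists of $4v$ intervals of multiplicity $L^4$, centered at $l+1/2+t\delta$ for $l=1,\dots,4v$. The first, its *foot*, has length $\ell\delta$. The last, its *head*, has length $\delta$. The others, its *links*, have length $\delta^3$.

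There are $Q\le51N^2$ intervals, and any two are nested or disjoint. Let $P=\sum_In_I$.

Place $n_I$ coordinates at the endpoint $c_I+s_Ir_I$, where $s_I=\pm1$. The slope of $\phi$ changes by $-1,2,-1$ at $-1,0,1$, respectively. Expanding in the signs, the grouping penalty among these coordinates is therefore

$$\text{const}+\sum_In_Ih_Ir_Is_I-\frac\lambda4\sum_{\{I,I'\}}J_{II'}s_Is_{I'}. \tag{15}$$

Here $|h_I|\le\lambda P$ because $\phi$ is $1$-Lipschitz, and, with $|\cdot|$ denoting length,

$$J_{II'}=n_In_{I'}\{2|I\cap I'|-|I\cap(I'+1)|-|I\cap(I'-1)|\}.$$

The values of $J_{II'}/L^3$ are as follows.

(a) Consecutive intervals of a column give $-L^2$. A head and its owner's vertex interval give $-L$.

(b) The foot of the column $(t,\ell)$ and $E_f$ give $2\ell$ if $t<-8f$, $\ell$ if $|t|<8f$, and $-\ell$ if $t>8f$.

(c) Every other pair gives at most $2/L$ in absolute value.

The absolute values in (b) total at most $24N^2$, and those in (c) at most $1$. The pairs in (a) form a forest, and $L>24N^2+1$. So every maximizer of $\sum J_{II'}s_Is_{I'}$ gives opposite signs to all pairs in (a). Each foot then has the sign $s_v$ of its owner's vertex interval.

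For $e=\{v,v'\}$, the three values in (b) belonging to $v$ sum to $2I_{\{f=e\}}$. Those belonging to $v'$ sum to $-2I_{\{f=e\}}$. Thus (b) contributes $\sum_e2s_{E_e}(s_v-s_{v'})$, whose maximum is $4\,\mathrm{mc}$. If $C$ is the sum of the absolute values in (a), then

$$\Big|L^{-3}\max_s\sum_{\{I,I'\}}J_{II'}s_Is_{I'}-C-4\,\mathrm{mc}\Big|\le1. \tag{16}$$

*Step 2: anchors.* We now add coordinates held at fixed positions, called *anchors*, which will force the $P$ *mobile* coordinates to the endpoints of their intervals. An anchor at $t$ creates the potential $\phi(x-t)$. Put $R=8N+3$. For $t\in(0,R)$, consider two configurations of anchors at positive positions.

- Put $l$ anchors at $t+l$ for $l=1,\dots,R$. On $(0,R)$, the only slope change of their total potential is $-1$ at $t$.
- Put $\min\{l,\lceil t\rceil\}$ anchors at $t-\lceil t\rceil+l$ for $l=1,\dots,R+1$. On $(0,R)$, the only slope change is $+1$ at $t$.

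Let $\Lambda_I(x)=(r_I-|x-c_I|)_+$. Four such configurations produce $\Lambda_I$ on $[0,R]$, up to an affine function. So at most $64R^2QP$ anchors produce $8P\sum_I\Lambda_I$.

Set $p=C_0R^2QP$. Reserve one coordinate with $w_j=1$ and $z_j=3R+2\kappa+2$. All other data values will lie in $[0,2R]$, so by (3) this coordinate contributes only a constant. Make all remaining coordinates anchors at $0$.

Let $M$ be $\kappa_1$ plus $\lambda$ times the number of anchors at $0$. Put

$$\theta=8P\lambda=\frac{8\kappa_2}{C_0R^2Q},\qquad \epsilon_0=\frac{66\kappa_2}{C_0}.$$

Then $0\le\kappa-M\le\epsilon_0$ and $N\theta\le\epsilon_0$. Moreover, $N\delta/\theta$ can be made arbitrarily small, uniformly in $N$, by increasing $C_1$.

The anchors and the selection penalty give each mobile coordinate a $\kappa$-Lipschitz potential $U$. On $[0,R]$,

$$U(x)=\text{affine}-\frac M2|x-1|+\theta\sum_I\Lambda_I(x). \tag{17}$$

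*Step 3: mobile coordinates.* Put $\nu_I=M/2+(N-e)\theta$ if $I=E_e$, and $\nu_I=0$ otherwise. Let $\sigma_I$ be the slope of the chord of $U$ over $I$. Let $w_I$ be the least multiple of $\delta$ with $w_Ir_I\ge\nu_I+\theta/2$. Give all $n_I$ coordinates of $I$ the weight $w_I$ and the data value

$$z_I=c_I+(\sigma_I+h_I)/w_I.$$

With the anchors held fixed, the argument for (3) confines these coordinates, at any minimizer, to the *window* $|x-z_I|\le\kappa/w_I$.

For an edge interval, $r_I=1/2+O(\epsilon_0)$, $w_I=\kappa+O(\epsilon_0)$ and $\sigma_I=\kappa/2+O(\epsilon_0)$. Hence $z_I=3/2+O(\epsilon_0)$. For large $C_0$, the window lies in $[0,3]$ and $w_I\ge1$. This last inequality is where $\kappa>1$ is needed.

For any other interval, $w_I\ge\theta/(2r_I)\ge1$, and the window lies within $6\kappa r_I/\theta$ of $c_I$. For large $C_1$, this neighborhood lies in $(1,R)$ and excludes the center of every interval strictly containing $I$. Indeed, a foot can lie only in edge intervals, which are centered at $1$. A link can lie only in a vertex interval, whose center is at least $6\delta$ from $c_I$. Heads and vertex intervals lie in no other interval.

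In (17), use $\Lambda_{I'}(x)\ge r_{I'}-|x-c_{I'}|$ for $I'\supsetneq I$, and $\Lambda_{I'}\ge0$ for the other $I'\ne I$. On the window, this gives

$$U(x)\ge\text{const}+\sigma_I(x-c_I)-\nu_I|x-c_I|+\theta\Lambda_I(x),$$

and the two sides agree at both endpoints of $I$.

Let $d$ be the distance from $x$ to the nearer endpoint. Since $0\le w_Ir_I-\nu_I-\theta/2\le\delta\le\theta/8$, completing the square gives

$$\frac{w_I}2(x-z_I)^2+U(x)\ge\text{const}-h_I(x-c_I)+\frac{3\theta}8d, \tag{18}$$

again with equality at both endpoints. Moving to the nearer endpoint changes the $h_I$ term by at most $\lambda Pd=\theta d/8$. It changes the penalty against other mobile coordinates by at most the same amount. Hence $d=0$ at every minimizer.

Two coordinates of the same interval also coincide at a minimizer. Otherwise, copying either value onto the other would give two changes in $H$ whose sum is $-2\lambda\phi(x_i-x_j)<0$.

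The linear terms in (15) and (18) now cancel. The minimum with fixed anchors is therefore a computable constant minus $(\lambda/4)\max_s\sum J_{II'}s_Is_{I'}$.

*Step 4: the layout.* Release the anchors, giving each its position as data value and the weight $Lp^2$. By the Lipschitz bound, this lowers the minimum by at most $p\kappa^2/(2Lp^2)\le\lambda$. By (16), $\min H$ differs from a computable constant minus $\lambda L^3\,\mathrm{mc}$ by less than $\lambda L^3/2$. It therefore determines $\mathrm{mc}$.

Finally, take $Lw_j$ observations equal to $z_j$ at level $j$. These counts are polynomially bounded integers. With $\tau=1$, $\lambda_1=L\kappa_1/n$ and $\lambda_2=L\lambda/n$, the criterion (2) is $(L/n)H$ plus its sign penalty, and it has the prescribed $\kappa_1$ and $\kappa_2$. □

**Proof of Theorem 3** By (13) and Lemma 1, $F$ can be minimized in polynomial time on any box $\prod_j[u+k_j,u+k_j+1]$ with rational $u$. It suffices to list polynomially many boxes, one of which contains a global minimizer.

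Write $m=\kappa_2/p$ and, for $j\ge1$,

$$g_j(t)=f_j(t)/m=\tfrac12(t-z_j)^2+\nu(\min\{t,0\})^2,$$

where $\nu\in[0,\infty]$. Sort the data so that $z_1\le\dots\le z_p$. The penalties are permutation invariant, so the rearrangement inequality gives a global minimizer with $x_1\le\dots\le x_p$.

Let $\mu$ be the measure with mass $m_i$ at $x_i$ for $i\in V$. Put $N(t)=\mu((-\infty,t])$ and $U(t)=\sum_im_i\phi(t-x_i)$. Each $x_j$ with $j\ge1$ minimizes $g_j+U$. Using right derivatives,

$$U'(t)=2N(t)-N(t+1)-N(t-1). \tag{19}$$

Call $t$ *regular* if $\mu([t+e-r,t+e+r])\le r/20$ for all $r\ge0$ and $e\in\{-1,0,1\}$. For each $e$, the condition fails on the union, over pairs with $x_i\le x_j$, of the intervals

$$\big\{t:\max(|t+e-x_i|,|t+e-x_j|)<20\mu([x_i,x_j])\big\}.$$

By the Vitali covering lemma, this union has length at most $120\kappa$. So the irregular points form at most $D=3(p+1)^2$ intervals, of total length at most $360\kappa$. For some $u\in\{0,1/D,\dots,(D-1)/D\}$, the grid $u+\mathbb Z$ therefore contains at most $360\kappa+1$ irregular points.

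At a regular $t$, both one-sided derivatives of $U$ at $x_j$ differ from $U'(t)$ by at most $|t-x_j|/5$. Optimality of $x_j$ and strong convexity then give

$$\operatorname{sign}(t-x_j)\{g_j'(t)+U'(t)\}\ge\tfrac45|t-x_j|. \tag{20}$$

If $\nu=\infty$, we set $g_j'(t)=-\infty$ for $t<0$.

By (3), $N(t)$ is known from the data at all but $p(2\kappa+1)$ identifiable grid points. Enumerate $u$, the irregular points among these, and the values of $N$ there. Each value has $p+1$ possibilities, so the number of choices is polynomial for $\kappa\le\bar\kappa$.

At the remaining unknown points, start from $\hat N(t)=m_0I_{\{t\ge0\}}$, where $m_0=\kappa_1$. Update them simultaneously by

$$\hat N(t)\leftarrow m_0I_{\{t\ge0\}}+m\,\#\{j\ge1:g_j'(t)+2\hat N(t)-\hat N(t+1)-\hat N(t-1)\ge0\}.$$

For the correct choice, suppose that the largest current error is $E$. By (19) and (20), an index can be misclassified at $t$ only if $|x_j-t|\le5E$. By regularity, such indices have total mass at most $E/4$. Errors start at no more than $pm$ and are multiples of $m$, so they vanish after $O(\log p)$ updates.

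Since $x$ is sorted, the values of $N$ on $u+\mathbb Z$ determine a box containing it. Discard choices that define no feasible box, minimize $F$ on the others, and return the best point. □
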